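\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\HS}{{\rm HS}}
\newcommand{\fb}{\bar f}
\newcommand{\tb}{\bar t}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\medskip}
\newcommand{\stm}[2]{\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf Minimax Data-based Kernel Estimation of\\
Evolutionary Spectra with Large Dynamic Range}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the order of the minimax error in estimating the logarithm of a
Gaussian evolutionary spectrum, or one of its derivatives of order $q$, at a
point. The complex log-amplitude has H\"older smoothness $p>q$ on a timescale
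$\tau$ and a frequency scale $\lambda$. No uniform upper or lower bound is
placed on the spectrum. Riedel's expansion gives a mean square error of order
$N^{-(p-q)/(p+1)}$, where $N=\tau\lambda$. We show that the correct order is
$(N^{-1}+\eta^2)^{(p-q)/(p+1)}$ whenever this quantity is small. Here $\eta$ is
an explicit weighted integral of the spectrum, which measures the power that
modulation can carry in from other frequencies. Given the smoothness class, a
kernel smoother with a data-based halfwidth attains this order, with no
knowledge of $\eta$ and no logarithmic loss. At frequencies at least $\lambda$
from zero and from the Nyquist frequency, no estimator has a smaller order,
even if the spectrum is known to lie within a factor of two of a given profile
with sufficiently small logarithmic slope. Two sharp thresholds follow for
spectra of dynamic range $D$ at a fixed interior frequency, when $p>1/2$ and
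$\lambda\ln D$ is small. Riedel's rate is attainable if and only if
$D=O(N^{2p-1/2}(\ln N)^{2p-1})$, and uniformly consistent estimation is
possible if and only if $D=o(N^{2p}(\ln N)^{2p-1})$. For $p\ge1$, the
thresholds are the same for real positive amplitudes.
\end{abstract}

\sect{I. Introduction}

In this article, we ask how accurately a weak part of an evolutionary spectrum
can be estimated when other parts are very strong. For a stationary series,
leakage from strong bands is caused by the finite record, and data tapers are
used to suppress it (Thomson (1982), Dahlhaus (1988)). An evolving series has a
second source of leakage. A time dependent amplitude creates sidebands, so the
process itself moves power between frequencies. These sidebands are correlated
with the bands that produce them, and one might hope to recognize and subtract
them. We show that in the worst case this cannot be done, and we calculate the
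cost.

Evolutionary spectra and their window estimates are due to Priestley (1965,
1966). Our starting point is the work of Riedel (1993), who smoothed the
log-spectrogram in both time and frequency. For an amplitude with $p\ge2$
derivatives on the scales $\tau$ and $\lambda$, his local expansion gives a
mean square error of order
\[
(\tau\lambda)^{-(p-q)/(p+1)} \tag{1.1}
\]
for a $q$th derivative of the log-spectrum. He takes the amplitude to be real
for the higher order results, and selects the halfwidths from pilot estimates
of the $p$th derivatives. In this theory $\tau\lambda$ is the only large
parameter, and the spectrum at distant frequencies plays no role. However, when
$\lambda$ is small, bounds on the scaled derivatives of the log-spectrum permit
a dynamic range as large as $e^{c/\lambda}$.

Later studies mostly use the rescaled time of Dahlhaus (1996, 2012), in which
$\lambda$ is fixed. Neumann \& von Sachs (1997) attain the white noise rate up
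to logarithms, adaptively over anisotropic classes, and van Delft \& Eichler
(2019) adapt the shape of the kernel to the data. Xiang, Ding \& Tarokh (2019)
bound the error of multitaper estimates of bounded spectra in Priestley's
setting. Yang \& Zhou (2022) construct simultaneous confidence regions for
spectra bounded away from zero. Butucea, Meister \& Rohde (2024) prove
asymptotic equivalence to white noise with the log-spectrum as drift, for
sufficiently smooth spectra between two fixed positive bounds. To our
knowledge, the effect of a growing dynamic range on the attainable accuracy has
not been determined.

We prove that Eq.~1.1 should be replaced by
\[
\Big(\frac1{\tau\lambda}+\eta^2\Big)^{(p-q)/(p+1)} , \tag{1.2}
\]
where $\eta$ is the leakage index of Eq.~2.3 and the expression in parentheses
is assumed small. The upper bound (Theorem 1) holds for Gaussian series with
complex amplitudes, for every real $p>0$ and every mixed derivative of order
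$q<p$. The estimator uses the smoothness class but not $\eta$. The lower bound
(Theorem 2) applies to all estimators and to records of any length. It holds at
interior frequencies, near each stationary profile whose logarithm has a
sufficiently small scaled slope. Together the theorems establish Eq.~1.1, show
that it is minimax, and identify the dynamic range at which it fails
(Theorem 3). Our results concern orders of magnitude and not leading constants.

Three ideas are borrowed. The taper length and the two-dimensional smoother
follow Riedel (1993), although we take the logarithm after smoothing. The
halfwidth rule is a variant of the method of Lepski (1990), run against the
bias instead of the noise. Liu \& Gao (2019) use such a reversed rule for
densities under arbitrary contamination, and their contamination fraction
enters the rate with the same exponent as our $\eta$ does for $q=0$. Finally, a
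dense random regression is known to be hard to distinguish from additional
noise (Ingster, Tsybakov \& Verzelen (2010), Verzelen \& Gassiat (2018)). The
main new step is to build such a regression, of the largest possible order of
strength, out of a smooth amplitude.

Section II defines the model and bounds the leakage in the tapered Fourier
transform. Section III bounds the bias and variance of the kernel smoother, and
Section IV selects its halfwidth. In Section V, we prove the lower bound, and
in Section VI, we derive the thresholds for the dynamic range. Section VII
discusses the results and their limits. The appendix treats real amplitudes.

\sect{II. Point Estimates and Modulation Leakage}

Let $Z$ be the spectral process of a sequence of independent $N(0,1)$
variables, $z_s=\int_{-1/2}^{1/2}e^{2\pi ifs}dZ(f)$, and let
\[
x_t=\int_{-1/2}^{1/2}A(f,t)e^{2\pi ift}\,dZ(f) . \tag{2.1}
\]
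The amplitude is defined for all real $f$ and $t$, has period one in $f$, and
satisfies $A(-f,t)=\overline{A(f,t)}$. We put $S=|A|^2$ and $\theta=\ln S$.
The series is observed on a set of integers which includes those in
$[-\tau,\tau]$. This set may be infinite.

Let $0<\lambda\le1$ and $N=\tau\lambda\ge4$. The slow variables are
$\fb=f/\lambda$ and $\tb=t/\tau$. Derivatives
$\partial^\alpha=\partial_{\fb}^{\alpha_1}\partial_{\tb}^{\alpha_2}$ and
H\"older norms are always taken in these variables. Fix $p>0$ and $L>0$, and
let $m$ be the largest integer strictly less than $p$. The class $\cA$ consists
of the amplitudes $A=e^{\ell}$, with $\ell$ complex, for which
\[
\begin{aligned}
|\partial^\alpha\ell|&\le L && (1\le|\alpha|\le m),\\
|\partial^\alpha\ell(v)-\partial^\alpha\ell(v')|&\le L|v-v'|^{p-m}
&& (|\alpha|=m,\ |v-v'|\le1),
\end{aligned} \tag{2.2}
\]
where $v=(\fb,\tb)$. We estimate
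\[
\vt=\partial^\gamma\theta(f_0,0),\qquad q=|\gamma|<p .
\]

Positive constants $c$ and $C$ depend only on $p$, $L$ and the fixed auxiliary
functions. In particular, they do not depend on $\tau$, $\lambda$ or $A$. We
write $a\asymp b$ for $cb\le a\le Cb$. By Eq.~2.2, the functions $A/A(v_0)$ and
$S/S(v_0)$ have $C^p$ norm at most $C$ on the slow square of side four centered
at any point $v_0$. Also, $|\theta(v)-\theta(v')|\le C(1+|v-v'|)$ for all $v$
and $v'$.

Let $|\nu|_{\mathbb T}$ be the distance from $\nu$ to the nearest integer, and
let $d(f)=|f-f_0|_{\mathbb T}/\lambda$. We define the {\it leakage index},
$\eta$, and the total noise level, $\eps$, by
\[
\eta=N^{-2p}\int_{-1/2}^{1/2}\frac{S(f,0)}{S(f_0,0)}\,
(1+d(f))^{-2p}\,\frac{df}{\lambda},
\qquad \eps=N^{-1/2}+\eta . \tag{2.3}
\]
The frequencies with $d\le1/2$ give $\eta\ge cN^{-2p}$. The errors of our
estimators do not change when $A$ is multiplied by a positive constant. We
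therefore assume $S(f_0,0)=1$ in the lemmas and proofs of Sections II--IV.

Choose a real taper $g\in C_c^\infty(-1,1)$ with $\int g^2=1$. Set
$M=\sqrt{\tau/\lambda}$, so that $\tau/M=M\lambda=\sqrt N$, and define
\[
g_t(s)=M^{-1/2}g\Big(\frac{s-t}M\Big),\qquad
y(f,t)=\sum_s g_t(s)x_se^{-2\pi ifs} . \tag{2.4}
\]
By Poisson summation, the spectral window
$V_t(\nu)=\sum_sg_t(s)e^{2\pi i\nu s}$ satisfies
$|V_t(\nu)|\le C_r\sqrt M(1+M|\nu|_{\mathbb T})^{-r}$ for every $r$.
Integrating over one period, we have
\[
\int|V_t|^2=\sum_sg_t(s)^2=1+O(M^{-1}),\qquad
\int_{|\nu|_{\mathbb T}\ge u\lambda}|V_t|^2\le C_r(u\sqrt N)^{-2r}. \tag{2.5}
\]

Equation 2.1 gives $y(f,t)=\int Y(f,t;f')\,dZ(f')$. We compare the kernel $Y$
with the kernel $U$ in which the amplitude is frozen:
\[
Y(f,t;f')=\sum_sg_t(s)A(f',s)e^{2\pi i(f'-f)s},\qquad
U(f,t;f')=A(f,t)V_t(f'-f).
\]
Let $\Omega_h$ be the box $|f-f_0|\le h\lambda$, $|t|\le h\tau$, where
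\[
h_{\min}\equiv N^{-1/(2p+2)}\le h\le 1/4 . \tag{2.6}
\]
On this box, $y$ uses only data with $|s|\le\tau$. We give $\Omega_h$ the
uniform probability measure, and denote averages over it by
$\langle\cdot\rangle$. We regard $Y$ and $U$ as operators from $L^2(df')$ to
$L^2(\Omega_h)$, with operator norm $\|\cdot\|$ and Hilbert--Schmidt norm
$\|\cdot\|_\HS$. Let $\Pi$ be the projection on the frequencies with
$d(f')\le2h$, and let $\Pi'=I-\Pi$.

\stm{Lemma 1}{Let $A\in\cA$ and $p'=\min(p,1)$. Under Eq.~2.6,
\begin{gather*}
\|U\|_\HS\le C,\qquad \|U\|\le C/(h\sqrt N), \tag{2.7}\\
\|(Y-U)\Pi\|_\HS\le CN^{-p'/2}, \tag{2.8}\\
\|Y\Pi'\|_\HS^2+\|U\Pi'\|_\HS^2\le C\eps/h . \tag{2.9}
\end{gather*}}

\pf The first bound follows from Eq.~2.5, since $|A|\le C$ on the box. If
$\phi_s=\int\phi(f')e^{2\pi if's}df'$, then
$U\phi=A(f,t)\sum_sg_t(s)\phi_se^{-2\pi ifs}$. Parseval's identity in $f$ and
$\int g_t(s)^2dt=1$ give $\iint_{\Omega_h}|U\phi|^2df\,dt\le C\|\phi\|^2$. The
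box has area $4h^2N$, which proves Eq.~2.7.

For $d(f')\le2h$, write
\[
Y-U=\sum_sg_t(s)[A(f',s)-A(f',t)]e^{2\pi i(f'-f)s}
+[A(f',t)-A(f,t)]V_t(f'-f).
\]
We square each term and integrate over $|f-f_0|\le h\lambda$. By Parseval's
identity, the first gives at most $C(M/\tau)^{2p'}=CN^{-p'}$. The second gives
at most $C\int(|\nu|_{\mathbb T}/\lambda)^{2p'}|V_t(\nu)|^2d\nu\le CN^{-p'}$.
The range of $f'$ has length $4h\lambda$, and averaging in $f$ divides by
$2h\lambda$. This proves Eq.~2.8.

Now fix $f'$ with $d=d(f')>2h$. Let $a(s)$ be $A(f',s)$ multiplied by a fixed
smooth cutoff in $s/\tau$, equal to one on $[-1,1]$ and supported in $[-2,2]$.
Let $a_1$ have Fourier transform $\hat a(\nu)b(\nu/(d\lambda))$, where
$b\in C_c^\infty(-1/4,1/4)$ equals one near zero. The corresponding convolution
kernel has integral one and all higher moments zero. Taylor's formula and the
bound $|\hat a|\le C\tau|A(f',0)|$ give
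\[
|a-a_1|\le C|A(f',0)|(Nd)^{-p},\qquad \int|\hat a_1|\le C|A(f',0)|\,Nd .
\]
By Parseval's identity, the contribution of $a-a_1$ to $Y$ has $L^2(df)$ norm
at most $C|A(f',0)|(Nd)^{-p}$. The contribution of $a_1$ is
$\int\hat a_1(\nu)V_t(f'-f+\nu)\,d\nu$. For $f$ in the box, the argument of
$V_t$ is at least $d\lambda/4$ from the integers. By Eq.~2.5 and Minkowski's
inequality, this contribution has norm at most
$C_r|A(f',0)|\,Nd\,(d\sqrt N)^{-r}$. The condition $d\ge h_{\min}$ is
equivalent to $Nd\le(d\sqrt N)^{2+1/p}$. Taking $r=(p+1)(2+1/p)$, we obtain
\[
\int_{|f-f_0|\le h\lambda}|Y(f,t;f')|^2df\le C\,S(f',0)(Nd)^{-2p}.
\]
Consequently,
\[
\|Y\Pi'\|_\HS^2\le\frac Ch\int_{d(f')>2h}S(f',0)\,(Nd(f'))^{-2p}\,
\frac{df'}\lambda . \tag{2.10}
\]
The part of the integral with $d\ge1$ is at most $C\eta$. On the remaining
part, $S\le C$ and $Nd\ge1$. If $p\ge1/4$, that part is at most
$C\int_0^1(Nu)^{-1/2}du\le CN^{-1/2}$. If $p<1/4$, it is at most
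$CN^{-2p}\le C\eta$. Finally, Eq.~2.5 gives
$\|U\Pi'\|_\HS^2\le C_r(h\sqrt N)^{-2r}\le CN^{-1/2}$ for large $r$. \epf

\sect{III. Bias and Variance in the Presence of Leakage}

We write $\|X\|_r=(\E|X|^r)^{1/r}$ for a random variable $X$, and put
\[
\rho_h=\eps/h+N^{-p/2}. \tag{3.1}
\]

\stm{Lemma 2}{Under Eq.~2.6, every real weight $\mu$ on $\Omega_h$ with
$|\mu|\le1$ satisfies
$\|\langle\mu|y|^2\rangle-\langle\mu S\rangle\|_2\le C\rho_h$.}

\pf The statistic is a quadratic form in the $z_s$. Its mean is
${\rm tr}(Y^*\mu Y)$, and its variance is at most $2\|Y^*\mu Y\|_\HS^2$. Let
$F=Y-U$. We split the trace between the ranges of $\Pi$ and $\Pi'$:
\[
|{\rm tr}(Y^*\mu Y)-{\rm tr}(U^*\mu U)|
\le\|F\Pi\|_\HS\,(2\|U\|_\HS+\|F\Pi\|_\HS)+\|Y\Pi'\|_\HS^2+\|U\Pi'\|_\HS^2 .
\]
This is at most $C\rho_h$ by Lemma 1, because $N^{-p'/2}\le\rho_h$. By Eq.~2.5,
${\rm tr}(U^*\mu U)=\langle\mu S\rangle+O(M^{-1})$, and $M^{-1}\le N^{-1/2}$.
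For the variance,
\begin{align*}
\|Y^*\mu Y\|_\HS&\le\|U\|\,\|U\|_\HS+2\|U\|\,\|F\|_\HS+\|F\|_\HS^2\\
&\le2\|U\|\,\|U\|_\HS+2\|F\|_\HS^2\le C\rho_h .
\end{align*}
\epf

Choose a real kernel $K\in C_c^\infty(-1,1)$ with $\int K=1$ and
$\int u^jK(u)\,du=0$ for $1\le j\le m$. We define
\[
\hat S_h(f,t)=\iint K(u)K(v)\,|y(f-h\lambda u,t-h\tau v)|^2du\,dv,\qquad
\hat\vt_h=\partial^\gamma\ln|\hat S_h|(f_0,0). \tag{3.2}
\]
If $\hat S_h(f_0,0)=0$, we set $\hat\vt_h=0$. When $q\ge1$, we truncate
$\hat\vt_h$ to the interval $[-2L,2L]$, which contains $\vt$.

\stm{Lemma 3}{There are positive constants $h_0\le1/4$,
$\eps_0\le h_0^{p+1}$ and $B$, depending only on $p$, $L$, $g$ and $K$, with
the following property. If $A\in\cA$, $\eps\le\eps_0$ and
$\eps^{1/(p+1)}\le h\le h_0$, there is a random variable $\Xi_h\ge0$ such that
\[
|\hat\vt_h-\vt|\le Bh^{p-q}+\Xi_h,\qquad \|\Xi_h\|_2\le Ch^{-q}\rho_h .
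\tag{3.3}
\]}

\pf Equation 2.6 holds because $\eps\ge N^{-1/2}$. Let $S_h$ be the smoother of
Eq.~3.2 applied to $S$ instead of $|y|^2$. The moment conditions give
$|\partial^\alpha(S_h-S)(f_0,0)|\le Ch^{p-q}$ for $|\alpha|\le q$. We choose
$h_0$ so that this bound is at most $1/4$. Let
\[
R=\max_{|\alpha|\le q}|\partial^\alpha(\hat S_h-S_h)(f_0,0)| .
\]
Putting the derivatives on the kernel and applying Lemma 2 gives
$\|R\|_2\le Ch^{-q}\rho_h$.

The quantity $\partial^\gamma\ln S$ is a function of the derivatives of $S$ up
to order $q$. This function is Lipschitz on bounded sets on which $S\ge1/2$.
Hence $|\hat\vt_h-\vt|\le Bh^{p-q}+CR$ on the event $R\le1/4$. If $q\ge1$ and
$R>1/4$, the truncation bounds the error by $4L\le16LR$.

It remains to treat $q=0$ and $R>1/4$. The error is then $|\ln|Q||$, where
$Q=\hat S_h(f_0,0)$. Since $\rho_h\le\eps^{p/(p+1)}+\eps^p$, a small $\eps_0$
ensures $1/2\le\|Q\|_2\le2$. Carbery \& Wright (2001) prove that a nonzero
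polynomial $Q$ of degree at most two in a Gaussian vector satisfies
${\bf P}(|Q|\le u\|Q\|_2)\le Cu^{1/2}$, with an absolute constant. Therefore
$\|\ln|Q|\,\|_4\le C$. Also, $R$ is the modulus of a Gaussian quadratic form
minus a constant. Diagonalizing the form gives $\|R\|_4\le C\|R\|_2$. Thus
\[
\|\,1_{\{R>1/4\}}\ln|Q|\,\|_2\le C\,{\bf P}(R>1/4)^{1/4}\le C\|R\|_2 .
\]
\epf

\sect{IV. Data-based Selection of the Halfwidth}

The sampling error, $N^{-1/2}/h$, and the leakage, $\eta/h$, depend on the
halfwidth in the same way. Balancing their sum against $h^p$ gives
$h\asymp\eps^{1/(p+1)}$. When $\eta\le N^{-1/2}$, this is the order of
Riedel's halfwidth. In general $\eps$ is unknown, and we locate the balance
from the data.

Let $h_k=2^{-k}h_0$ for $k=0,\ldots,\bar k$, where $h_{\bar k}$ is the last of
these numbers which is at least $h_{\min}$. Let $\hat k$ be the first
$k<\bar k$ for which
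\[
|\hat\vt_{h_{k+1}}-\hat\vt_{h_k}|>3Bh_k^{p-q}, \tag{4.1}
\]
and let $\hat k=\bar k$ if there is none. The final estimate is
$\hat\vt=\hat\vt_{h_{\hat k}}$. In words, we halve the halfwidth until the
estimate changes by more than the smoothing bias can explain.

\stm{Theorem 1}{Let $p>0$ and $q<p$, and let $f_0$ be any frequency. For every
$A\in\cA$ with $\eps\le\eps_0$,
\[
\E|\hat\vt-\vt|^2\le C\Big(\frac1{\tau\lambda}+\eta^2\Big)^{(p-q)/(p+1)} .
\tag{4.2}
\]
The estimator depends on $p$, $L$, $\tau$ and $\lambda$, but not on $\eta$ or
on any bound for $S$.}

\pf Let $k_*$ be the last index with $h_{k_*}\ge\eps^{1/(p+1)}$, so that
$0\le k_*\le\bar k$. Write $h_*=h_{k_*}$ and $\Xi_k=\Xi_{h_k}$.

If $\hat k\ge k_*$, then Eq.~4.1 fails for $k_*\le k<\hat k$. Summing a
geometric series gives $|\hat\vt-\hat\vt_{h_*}|\le Ch_*^{p-q}$. If
$\hat k<k_*$, then Lemma 3 applies at both $\hat k$ and $\hat k+1$, and Eq.~4.1
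implies $Bh_{\hat k}^{p-q}\le\Xi_{\hat k}+\Xi_{\hat k+1}$. In either case,
Eq.~3.3 gives
\[
|\hat\vt-\vt|\le Ch_*^{p-q}+2\sum_{k\le k_*}\Xi_k . \tag{4.3}
\]
The sum has $L^2$ norm at most $Ch_*^{-q}(\eps/h_*+N^{-p/2}\ln N)$. We have
$\eps/h_*\le h_*^p$ and $N^{-p/2}\ln N\le Ch_{\min}^p\le Ch_*^p$. Hence
$\|\hat\vt-\vt\|_2\le Ch_*^{p-q}$, and $h_*<2\eps^{1/(p+1)}$. \epf

\noindent{\it Remarks:}

\medskip
{\it A) Phase and additional derivatives}

Theorem 1 does not require a real amplitude at any order $p$. The selection
rule uses no derivatives beyond those in Eq.~2.2. It also needs no
regularization at points where the time and frequency biases cancel.

\medskip
{\it B) Non-Gaussian innovations}

Suppose that the $z_s$ are independent, with mean zero, variance one and
bounded fourth moments. Then Eq.~4.2 holds for the truncated loss
$\min(1,|\hat\vt-\vt|^2)$, with $C$ depending also on the moment bound. Indeed,
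a quadratic form still has variance at most a constant times its squared
Hilbert--Schmidt norm, so Lemma 2 is unchanged. In Lemma 3 with $q=0$, set
$\Xi_h=\infty$ on the event $R>1/4$. Then $\min(1,\Xi_h)\le CR$, and Eq.~4.3
can be truncated term by term.

\sect{V. Lower Bound for the Expected Loss}

We now show that the leakage term cannot be removed by any method. Let $W(f)$
be positive, even and of period one. We call $W$ a {\it profile} if $\ln W$ is
Lipschitz in $\fb$ with constant $l_0$. Here $l_0>0$ is a small constant,
depending only on $p$ and $L$, which is fixed in the proof. A profile can have
a dynamic range exponentially large in $1/\lambda$. Let
\[
\cA(W)=\{A\in\cA:\ W(f)/2\le S(f,t)\le2W(f)\ \hbox{ for all } f,t\}.
\]
Define $\eta_W$ and $\eps_W$ by Eq.~2.3 with $W$ in place of $S(\cdot,0)$. On
$\cA(W)$, the index $\eta$ is within a factor of four of $\eta_W$.

\stm{Theorem 2}{Let $p>0$ and $q<p$. There are positive constants $l_0$, $c$
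and $N_0$, depending only on $p$ and $L$, with the following property. Suppose
that $N\ge N_0$, that $\lambda\le f_0\le1/2-\lambda$, and that $W$ is a
profile. Then every estimator $\tilde\vt$, even one which uses the entire
infinite series, satisfies
\[
\sup_{A\in\cA(W)}{\bf P}\Big(|\tilde\vt-\vt|\ge
c\,\min(1,\eps_W)^{(p-q)/(p+1)}\Big)\ge\frac14 . \tag{5.1}
\]
If also $\eps_W\le\eps_0/4$, then by Theorem 1,
\[
\inf_{\tilde\vt}\ \sup_{A\in\cA(W)}\E|\tilde\vt-\vt|^2\asymp
\Big(\frac1{\tau\lambda}+\eta_W^2\Big)^{(p-q)/(p+1)} . \tag{5.2}
\]}

We will compare a spectrum which has a small peak at $(f_0,0)$ with one which
has a small dip there. Sidebands from many other frequencies supply the
difference in power. Their phases are random, and the next lemma shows that
this conceals their origin. All complex Gaussian variables below are centered
and circular, and standard ones have $\E|\zeta|^2=1$.

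\stm{Lemma 4}{Let $G$ and finitely many $\zeta_k$ be standard complex Gaussian
variables, let the $\xi_k$ be uniform on the unit circle, and let all of these
be independent. Suppose that $r_k\ge0$ and $\sum r_k^2\le1/2$, and put
\[
v=\sum_kr_k\xi_k\zeta_k+\Big(1-\sum_kr_k^2\Big)^{1/2}G .
\]
The Kullback--Leibler divergence of the law of $(v,\zeta)$ from that of
independent standard complex Gaussian variables is at most $2\sum r_k^4$.}

\pf Let $P_\xi$ be the density of $(v,\zeta)$ given $\xi$. Its two marginals
are standard Gaussian. Denote their product by $P_0$. For two phase vectors,
\[
\iint\frac{P_\xi P_{\xi'}}{P_0}
=\int\Big[\int P_\xi(v\,|\,\zeta)\,P_{\xi'}(\zeta\,|\,v)\,d\zeta\Big]dv .
\]
The bracket is the diagonal value of the transition density of a Gaussian chain
$v'\to\zeta\to v$. The ends of the chain are standard and have correlation
$\omega=\sum r_k^2\xi_k\overline{\xi'_k}$. The integral therefore equals
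\[
\int_{\mathbb C}\frac1{\pi(1-|\omega|^2)}
\exp\Big(-\frac{|1-\omega|^2|v|^2}{1-|\omega|^2}\Big)dv=|1-\omega|^{-2}.
\]
For independent $\xi$ and $\xi'$, the law of $\omega$ is invariant under
rotations, and $|\omega|\le1/2$. Hence the chi-square divergence of the mixture
from $P_0$ is
\[
\E|1-\omega|^{-2}-1=\E\frac{|\omega|^2}{1-|\omega|^2}\le2\sum_kr_k^4 .
\]
The Kullback--Leibler divergence is no larger. \epf

We also use a standard bound for complex Gaussian sequences with covariance
operators $\Sigma_0\ge I/4$ and $\Sigma_1$. Their total variation distance
satisfies
\[
{\rm TV}\le C\|\Sigma_1-\Sigma_0\|_\HS . \tag{5.3}
\]
This is trivial when the norm exceeds $1/8$. Otherwise the eigenvalues $\nu_i$
of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ lie in $[-1/2,1/2]$. The
divergence is then $\sum[\nu_i-\ln(1+\nu_i)]\le\sum\nu_i^2$, and Pinsker's
inequality applies.

\medskip
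\noindent{\it Proof of Theorem 2.} By rescaling the data, we may assume
$W(f_0)=1$. Let
\[
h=\tfrac14\min(1,\eps_W)^{1/(p+1)},\qquad \delta=\kappa h^p,\qquad n=Nh^2 .
\tag{5.4}
\]
The constant $\kappa\le1/32$ is chosen last, and the constants $C$ do not
depend on it. We have $\delta h\le\kappa\eps_W$, and $n\ge1$ if $N_0$ is large.
Amplitudes are defined for $0\le f\le1/2$, and are extended by conjugate
symmetry and periodicity. We use the following interpolation bound. If
$N'\ge1$ and $|\partial^\alpha F|\le b\,(N')^{|\alpha|-p}$ for all
$|\alpha|\le m+1$, then $\|F\|_{C^p}\le Cb$.

\medskip
{\it Step 1: The peak and the dip.} Let $J$ be the band
$|f-f_0|\le\lambda/2$. Mollify $\ln W$ with an even bump of slow width one.
Multiply the result by a smooth, even, periodic cutoff which vanishes on $J$
and equals one at slow distance at least $3/4$ from $\pm f_0+{\mathbb Z}$. Call
the product $\ln W_0$. Then $W_0=1$ on $J$. Both $|\ln W_0-\ln W|$ and the
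derivatives of $\ln W_0$ of orders $1,\ldots,m+1$ are at most $Cl_0$. We fix
$l_0$ so small that the amplitude $\sqrt{W_0}\,(1+F)$ belongs to $\cA(W)$
whenever $\|F\|_{C^p}\le c$.

Choose $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and
$(\psi^2)^{(\gamma_1)}(0)\ne0$. Choose a Schwartz function $\chi$ with
$0\le\chi\le1$ and $\chi^{(\gamma_2)}(0)\ne0$, whose Fourier transform is
supported in $[-1,1]$. A suitable translate of the square of a real
band-limited Schwartz function will serve. Put
\[
\psi_h(f)=\psi\Big(\frac{f-f_0}{h\lambda}\Big),\quad
\chi_h(t)=\chi\Big(\frac t{h\tau}\Big),\quad
a=\delta\,\psi_h^2\chi_h,\quad A_\pm=\sqrt{W_0}\pm a .
\]
Since $\|a\|_{C^p}\le C\kappa$, both amplitudes belong to $\cA(W)$ for small
$\kappa$. On $J$, their log-spectra differ by $2\ln[(1+a)/(1-a)]$. Hence, for
small $\kappa$,
\[
|\vt_+-\vt_-|=4\delta h^{-q}\,
\big|(\psi^2)^{(\gamma_1)}(0)\chi^{(\gamma_2)}(0)+O(\delta^2)\big|
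\ge c\kappa h^{p-q}. \tag{5.5}
\]
It suffices to find a mixture of laws from $\cA(W)$, all with $\vt=\vt_-$,
whose total variation distance from the law under $A_+$ is at most $1/2$.
Equation 5.1 then follows from Le Cam's testing argument (Tsybakov (2009)).

\medskip
{\it Step 2: Covariance operators.} On $(0,1/2)$, the increments $dZ$ form a
standard complex white noise, $\dot Z$. For a bounded operator $O$ on
$L^2(0,1/2)$, we identify $O\dot Z$ with its coordinates in an orthonormal
basis. They form a Gaussian sequence with covariance $OO^*$. Suppose that a
Hilbert--Schmidt kernel $H$ satisfies
\[
A(f,t)=\sqrt{W_0(f)}+\int_0^{1/2}\sqrt{W_0(f')}\,e^{2\pi i(f'-f)t}H(f',f)\,df' .
\tag{5.6}
\]
Then $x_t=2\,{\rm Re}\int_0^{1/2}\sqrt{W_0(f)}\,e^{2\pi ift}
[(I+H)\dot Z](f)\,df$. The entire series is thus a fixed function of
$(I+H)\dot Z$, and it suffices to compare the laws of these sequences.

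For $A_\pm$, Eq.~5.6 holds with $H=\pm T$, where
$T(f',f)=\delta\,\hat\chi_h(f'-f)\psi_h(f)^2$. The support of $\hat\chi_h$ has
halfwidth at most $1/(h\tau)=h\lambda/n$, so $T$ is supported in $J\times J$.
Also, $\|T\|\le\delta$ and $\|T\|_\HS^2\le C\delta^2n$. The covariances
$\Sigma_\pm=(I\pm T)(I\pm T)^*$ are at least $I/4$, and
\[
\Sigma_+-\Sigma_-=2(T+T^*). \tag{5.7}
\]
If $\eta_W\le N^{-1/2}$, then $\delta^2n=N(\delta h)^2\le4\kappa^2$, and
Eq.~5.3 completes the proof. From now on we assume $\eta_W>N^{-1/2}$, so that
\[
\delta h\le2\kappa\eta_W . \tag{5.8}
\]

\medskip
{\it Step 3: The sidebands.} Let $k$ range over the bins
$[k/\tau,(k+1)/\tau]$ contained in $[0,1/2]\setminus J$, and put
$N_k=N(1+d(k/\tau))$. Choose weights $w_k$ proportional to
$W(k/\tau)N_k^{-2p}$, with $\sum w_k=1$. The function $W(1+d)^{-2p}$ changes by
at most a constant factor over slow distance two. Every point of $[0,1/2]$ has
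at least $cN$ bins within that distance. Moreover, $[0,1/2]$ carries at least
half of the integral defining $\eta_W$, since $d(-f)\ge d(f)$ there. These
facts give
\[
w_k\le\frac CN,\qquad w_k\le C\,\frac{W(k/\tau)N_k^{-2p}}{N\eta_W} . \tag{5.9}
\]

Fix a real $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. The functions
$\varphi_k(f)=\sqrt\tau\,\varphi(\tau f-k)$ are orthonormal. With
$\Delta=1/(4h\lambda)$ and $j\in{\mathbb Z}$, put
\[
\beta_j(f)=\sqrt\Delta\,\psi_h(f)e^{-2\pi i(f-f_0)j\Delta},\qquad
\chi_j=\chi_h(j\Delta)=\chi\Big(\frac j{4n}\Big).
\]
The $\beta_j$ are $\psi_h$ times an orthonormal Fourier basis of an interval of
length $4h\lambda$. Therefore the map $\Phi:(c_j)\mapsto\sum c_j\beta_j$ has
norm at most one. Note also that $\sum\chi_j^2\le\sum\chi_j\le Cn$. For numbers
$\xi_{jk}$ of modulus one, define
\[
\Lambda_\xi(f',f)=\sum_{j,k}\sigma_{jk}\xi_{jk}\beta_j(f')\varphi_k(f),
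\qquad \sigma_{jk}=(4\delta\chi_jw_k)^{1/2} . \tag{5.10}
\]
Let $A_\xi$ be given by Eq.~5.6 with $H=-T+\Lambda_\xi$. Evaluating the
integral gives $A_\xi=A_-+\sum_ku_k$, where
\begin{gather*}
u_k(f,t)=\sqrt{\delta w_kNh}\ \varphi(\tau f-k)\,
e^{-2\pi i(f-f_0)t}F_k(t),\\
F_k(t)=\sum_j\xi_{jk}\sqrt{\chi_j}\ \check\psi(Nh\tb-j/4),
\end{gather*}
and $\check\psi$ is the inverse Fourier transform of $\psi$.

We verify that $A_\xi\in\cA(W)$ for every $\xi$. Both $\sqrt\chi$ and the
derivatives of $\check\psi$ decay faster than any power, and
$|\tb|\le|Nh\tb-j/4|+|j|/(4n)$. Hence
\[
|\partial_{\tb}^{\,l}F_k|\le C_{l,r}\,N^l(1+|\tb|)^{-r}
\quad\hbox{for all $l$ and $r$.}
\]
Each derivative of $\varphi(\tau f-k)$ contributes a factor $N$. On bin $k$,
the derivative $\partial^\alpha$ of the exponential is at most
$CN_k^{|\alpha|}(1+|\tb|)^{|\alpha|}$. By Eqs.~5.8 and 5.9,
$\delta w_kNh\le C\kappa W_0N_k^{-2p}$ on this bin. Leibniz's rule now gives
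\[
|\partial^\alpha(u_k/\sqrt{W_0})|\le C\sqrt\kappa\,N_k^{|\alpha|-p},
\qquad |\alpha|\le m+1 . \tag{5.11}
\]
Thus each $u_k/\sqrt{W_0}$ has $C^p$ norm at most $C\sqrt\kappa$. The same is
true of their sum, because the supports are disjoint and any pair of points
involves at most two terms. So $A_\xi\in\cA(W)$ for small $\kappa$. Since
$A_\xi=A_-$ on $J$, every $A_\xi$ has $\vt=\vt_-$.

\medskip
{\it Step 4: Averaging over the phases.} Let the $\xi_{jk}$ be independent and
uniform on the circle. Off $J$, the sequence $(I-T+\Lambda_\xi)\dot Z$ equals
$\dot Z$. This part determines the independent standard variables
$\zeta_k=\int\varphi_k\,dZ$. On $J$, the sequence is the sum of
$\sum_{j,k}\sigma_{jk}\xi_{jk}\zeta_k\beta_j$ and an independent Gaussian term
with covariance $\Sigma_-$. Since $\Sigma_-\ge I/4\ge\Phi\Phi^*/4$, this
Gaussian term has the law of $\frac12\sum G_j\beta_j+G'$. Here the $G_j$ are
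independent and standard, and $G'$ is an independent Gaussian term. The part on
$J$ may therefore be written as $\sum_js_jv_j\beta_j+G'$, where
\[
s_j^2=\tfrac14+4\delta\chi_j,\qquad
v_j=\frac1{s_j}\Big(\sum_k\sigma_{jk}\xi_{jk}\zeta_k+\tfrac12G_j\Big).
\]

Given the part off $J$, the $v_j$ are independent, and their laws depend only
on $\zeta$. Lemma 4 applies to each of them, with
$r_k^2=\sigma_{jk}^2/s_j^2\le16\delta\chi_jw_k$. Now replace the $v_j$ by
standard complex Gaussian variables, independent of one another and of
everything else. By the chain rule and Eq.~5.9, the divergence of the original
law from the new one is at most
\[
C\delta^2\sum_j\chi_j^2\sum_kw_k^2\le C\delta^2n/N\le C\kappa^2 . \tag{5.12}
\]
By Pinsker's inequality, the mixture is within $C\kappa$ in total variation of
the Gaussian law with covariance
$\tilde\Sigma=\Sigma_-+4\delta\sum_j\chi_j\beta_j\beta_j^*$.

\medskip
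{\it Step 5: Matching the peak.} By Poisson summation,
\[
\sum_j\chi_j\beta_j(f')\overline{\beta_j(f)}
=\psi_h(f')\psi_h(f)\sum_{l\in{\mathbb Z}}\hat\chi_h(f'-f+4lh\lambda).
\]
Only $l=0$ contributes, because $|f'-f|<2h\lambda$ wherever the prefactor is
nonzero. By Eq.~5.7, the operator $\Sigma_+-\tilde\Sigma$ has the kernel
\[
2\delta\,\hat\chi_h(f'-f)\,[\psi_h(f')-\psi_h(f)]^2 . \tag{5.13}
\]
On its support, $|\psi_h(f')-\psi_h(f)|\le C/n$ and $|f-f_0|\le2h\lambda$.
Since $\int|\hat\chi_h|^2\le Ch\tau$, we obtain
$\|\Sigma_+-\tilde\Sigma\|_\HS^2\le C\delta^2n^{-3}$. By Eq.~5.3 and Step 4,
the mixture is within $C\kappa$ of the law under $A_+$. Choosing $\kappa$ small
completes the proof. \epf

\sect{VI. Critical Dynamic Range}

Let $\cA_D$ be the set of $A\in\cA$ with $\sup S\le D\inf S$, and put
\[
\eta_D=\frac{D}{N^{2p}(\ln D)^{2p-1}} . \tag{6.1}
\]
In this section and in the appendix, $f_0\in(0,1/2)$ is fixed, and the
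constants may depend on it.

\stm{Theorem 3}{Let $p>1/2$ and $q<p$. There is a constant $c_0>0$ such that,
if $N\ge N_0$, $D\ge8$ and $\lambda\ln D\le c_0$, then
\[
\inf_{\tilde\vt}\ \sup_{A\in\cA_D}\E\min(1,|\tilde\vt-\vt|^2)\asymp
\min\big(1,\ N^{-1}+\eta_D^2\big)^{(p-q)/(p+1)} . \tag{6.2}
\]
When $N^{-1/2}+\eta_D\le c_0$, the truncation of the loss may be omitted. Under
the stated conditions on $D$ and $\lambda$, the following hold as
$N\to\infty$.

(a) The mean square error $O(N^{-(p-q)/(p+1)})$ is attainable uniformly on
$\cA_D$ if and only if $D=O(N^{2p-1/2}(\ln N)^{2p-1})$.

(b) A uniformly consistent estimator exists if and only if
$D=o(N^{2p}(\ln N)^{2p-1})$.

\noindent If $p\ge1$, all of these statements remain true when $A$ is required
to be real and positive.}

\pf For $A\in\cA_D$, we have $S(f,0)/S(f_0,0)\le\min(D,e^{C(1+d(f))})$. In the
integral of Eq.~2.3, the frequencies with $C(1+d)\le\frac12\ln D$ contribute
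$O(\sqrt D)$. The others contribute $O(D(\ln D)^{1-2p})$. Hence
$\eta\le C\eta_D$, and Theorem 1 gives the upper bound when $N^{-1/2}+\eta_D$
is small. Otherwise the upper bound in Eq.~6.2 is trivial.

For the lower bound, use the profile defined on $[0,1/2]$ by
\[
W(f)=\min(D/4,\ e^{l_0d(f)}) . \tag{6.3}
\]
Then $\cA(W)\subset\cA_D$. Let $d_D=2+l_0^{-1}\ln D$. For small $c_0$, we have
$\lambda\le f_0$ and $f_0+5d_D\lambda\le1/2$. The band
$d_D\le(f-f_0)/\lambda\le2d_D$, on which $W=D/4$, contributes at least
$c\eta_D$ to $\eta_W$. The preceding calculation also gives
$\eta_W\le C\eta_D$. Thus Theorem 2 applies with $\eta_W\asymp\eta_D$.

Statements (a) and (b) are the conditions $\eta_D=O(N^{-1/2})$ and
$\eta_D\to0$, solved for $D$. The upper bound includes real amplitudes. The
lower bound for them is proved in the appendix. \epf

For example, take $p=2$, $q=0$ and $D=N^{15/4}$, with $\lambda\ln N$ small. The
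minimax mean square error is of order $N^{-1/3}(\ln N)^{-4}$, whereas Eq.~1.1
gives $N^{-2/3}$.

\sect{VII. Discussion}

The local expansion of Riedel (1993) gives the correct order whenever
$\eta=O((\tau\lambda)^{-1/2})$. We have strengthened it in three ways. First,
the rate holds as a finite sample bound for complex amplitudes of any positive
smoothness, with constants that are independent of the dynamic range. Second,
the rate is minimax. Third, outside this range the minimax rate is obtained by
replacing $1/(\tau\lambda)$ with $1/(\tau\lambda)+\eta^2$, as long as this sum
is small. One data-based smoother attains both rates.

In the white noise model with drift $\theta$, the pointwise rate does not
depend on the level of $\theta$ at distant frequencies. Theorem 3 therefore
marks a limit to that approximation. Beyond the threshold in part (a), the time
series problem is harder. The lower bound covers every statistic, so better
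tapers, prewhitening and regression on the strong bands cannot restore the
white noise rate.

Several questions remain open. We have not determined the leading constants,
or the growth of the untruncated loss when $\eta$ is large. Our estimator
requires $p$, $L$, $\tau$ and $\lambda$, and we do not claim adaptation to
them. Finally, we have assumed the same order of smoothness in time and in
frequency. The sidebands in Eq.~5.10 vary rapidly in both variables, and our
construction does not apply as it stands to amplitudes which are smoother in
frequency than in time.

\bigskip
\noindent{\it Bibliography}
\begin{enumerate}

\item Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of
locally stationary processes and bivariate Gaussian white noise.
arXiv:2410.05751.

\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm
inequalities for polynomials over convex bodies in ${\mathbb R}^n$.
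{\it Math. Res. Lett.} {\bf 8}, 233--248.

\item Dahlhaus, R. (1988). Small sample effects in time series analysis: a new
asymptotic theory and a new estimate. {\it Ann. Statist.} {\bf 16}, 808--841.

\item Dahlhaus, R. (1996). On the Kullback--Leibler information divergence of
locally stationary processes. {\it Stoch. Proc. Appl.} {\bf 62}, 139--168.

\item Dahlhaus, R. (2012). Locally stationary processes.
{\it Handbook of Statistics} {\bf 30}. arXiv:1109.4174.

\item van Delft, A. and Eichler, M. (2019). Data-adaptive estimation of
time-varying spectral densities. {\it J. Comput. Graph. Statist.} {\bf 28}.
arXiv:1512.00825.

\item Ingster, Yu.I., Tsybakov, A.B. and Verzelen, N. (2010). Detection
boundary in sparse regression. {\it Electron. J. Statist.} {\bf 4},
1476--1526.

\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian
white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466.

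\item Liu, H. and Gao, C. (2019). Density estimation with contamination:
minimax rates and theory of adaptation. {\it Electron. J. Statist.} {\bf 13}.
arXiv:1712.07801.

\item Neumann, M.H. and von Sachs, R. (1997). Wavelet thresholding in
anisotropic function classes and application to adaptive estimation of
evolutionary spectra. {\it Ann. Statist.} {\bf 25}, 38--76.

\item Priestley, M.B. (1965). Evolutionary spectra and non-stationary
processes. {\it J. Roy. Statist. Soc. B} {\bf 27}, 204--237.

\item Priestley, M.B. (1966). Design relations for non-stationary processes.
{\it J. Roy. Statist. Soc. B} {\bf 28}, 228--240.

\item Riedel, K.S. (1993). Optimal data-based kernel estimation of
evolutionary spectra. {\it IEEE Trans. Signal Process.} {\bf 41}.
arXiv:1803.03897.

\item Thomson, D.J. (1982). Spectrum estimation and harmonic analysis.
{\it Proc. IEEE} {\bf 70}, 1055--1096.

\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation.}
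Springer, New York.

\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of
high-dimensional signal-to-noise ratios. {\it Bernoulli} {\bf 24}.
arXiv:1602.08006.

\item Xiang, Y., Ding, J. and Tarokh, V. (2019). Estimation of the
evolutionary spectra with application to stationarity test.
{\it IEEE Trans. Signal Process.} {\bf 67}. arXiv:1802.09053.

\item Yang, J. and Zhou, Z. (2022). Spectral inference under complex temporal
dynamics. {\it J. Amer. Statist. Assoc.} {\bf 117}. arXiv:1812.07706.

\end{enumerate}

\sect{Appendix A: Real positive amplitudes}

We complete the proof of Theorem 3 for $p\ge1$. Take the profile of Eq.~6.3.
The amplitudes $A_\pm$ of Section V are already real and positive, so only the
case $\eta_W>N^{-1/2}$ needs attention.

In Step 3, keep only the bins contained in $d_D\le(f-f_0)/\lambda\le2d_D$.
Their number is of order $Nd_D$, and on them $W=D/4$ and $N_k\asymp Nd_D$.
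Hence $w_k\asymp1/(Nd_D)$. Since $\eta_W\asymp\eta_D$, Eq.~5.9 still holds, and
Steps 3--5 are unchanged.

Now replace $A_\xi$ by
\[
A'_\xi=A_-+\sum_k(u_k+\overline{u_k}) . \tag{A1}
\]
By Eq.~5.11, for small $\kappa$ this amplitude is real and positive and belongs
to $\cA(W)$. It still has $\vt=\vt_-$. The added terms create mirror sidebands.
In Eq.~5.6, they correspond to the additional kernel
\[
\Gamma(f',f)=W_0(f')^{-1/2}\,\overline{\Lambda_\xi(2f-f',f)} .
\]
On its support, $(f'-f_0)/\lambda$ lies in
$[2d_D-1,4d_D+1]\subset[d_D,5d_D]$. There $f'\le1/2$ and $W_0(f')\ge cD$. Since
$\|\Phi\|\le1$,
\[
\|\Lambda_\xi\|_\HS^2\le\sum_{j,k}\sigma_{jk}^2\le C\delta n,\qquad
\|\Gamma\|_\HS^2\le C\delta n/D . \tag{A2}
\]

Let $O=I-T+\Lambda_\xi$. The operators $T$ and $\Lambda_\xi$ map into
$L^2(J)$, and $\Lambda_\xi$ vanishes on $L^2(J)$. Therefore
$O=(I+\Lambda_\xi)(I-T)$ and $O^{-1}=(I-T)^{-1}(I-\Lambda_\xi)$. This gives
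$\|O^{-1}\|^2\le C(1+\delta n)\le CN$. By Eq.~5.8,
$\delta n\le N\delta h\le C\kappa DN^{1-2p}$. Combining these bounds,
\[
\|O^{-1}\Gamma\|_\HS^2\le C\kappa N^{2-2p}\le C\kappa . \tag{A3}
\]
Apply $O^{-1}$ to both $O\dot Z$ and $(O+\Gamma)\dot Z$, and use Eq.~5.3 with
$\Sigma_0=I$. For every $\xi$, the laws under $A_\xi$ and $A'_\xi$ are within
$C\sqrt\kappa$ in total variation. The mixture over the $A'_\xi$ is therefore
within $C\sqrt\kappa$ of the law under $A_+$. For small $\kappa$, Eq.~5.5 and
Le Cam's argument give the lower bound for real positive amplitudes. \epf

\end{document}
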